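# Regression with functional errors-in-covariates: exact conditions for the parametric rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study functional linear regression when $n$ covariate curves are recorded at $L$ nearly equispaced points and contaminated by an error process whose covariance has bandwidth $\delta$. For analytic covariates of finite rank, Chakraborty and Panaretos obtained a $\sqrt n$-consistent estimator of the slope when $\delta<1/4$ and $L\gtrsim\sqrt n$. We prove that such an estimator exists if and only if $\delta<1/2$ and $L\log L/(\log n)^2\to\infty$. Our estimator needs neither the bandwidth nor an upper bound on the rank, and it avoids nonconvex optimisation. We also treat covariates of infinite rank, a case left open in that work. There we obtain consistency for every $\delta<1$ and determine the minimax rate over standard ellipsoids of slopes.

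**Keywords:** analytic covariance, matrix completion, minimax rate, regression calibration, slope parameter.

## 1. Introduction

### Background

Error in a covariate biases the least squares estimator of a regression slope, and correcting the bias requires some way of telling the error from the signal [5]. With functional covariates this is usually done by assuming that errors at different grid points are uncorrelated, so that only the diagonal of the covariance is affected [18]. Correlated errors can be handled when there is additional information, such as replicates [13] or serial dependence between the curves [8].

Without such information, one can use a separation of scales. Descary and Panaretos [11] showed that an analytic covariance and a banded covariance are determined by their sum. On almost every sufficiently large grid, they proved identifiability for finite rank and bandwidth $\delta<1/2$. Their matrix completion estimator adapts to $\delta$ at the price of requiring $\delta<1/4$.

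Chakraborty and Panaretos [6] built a regression calibration estimator on this result. Their Theorem 1 gives consistent estimation of the rank $r$, and the rate $n^{-1/2}$ for the covariance, its generalised inverse and the slope. It assumes $\delta<1/4$, a random grid of size $L\gtrsim\sqrt n$, and a subgrid of fixed size at least $4(r+1)$. They later developed a rank test for uncorrelated errors [7]. We know of no result that weakens the conditions of [6] for the slope, or that supplies the theory for $r=\infty$ left open in its Section 5.

### Our Setup and Contributions

The model is that of [6]:
$$y=\alpha+\langle X,\beta\rangle+\epsilon,\qquad W=X+U.$$
We observe $n$ independent copies of $(y,W(t_1),\dots,W(t_L))$. Our main result is that, for analytic covariates of finite rank, the rate $n^{-1/2}$ is attainable exactly when
$$\delta<\frac12\qquad\text{and}\qquad \frac{L\log L}{(\log n)^2}\to\infty. \tag{1.1}$$
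The second condition says that $L$ grows faster than $(\log n)^2/\log\log n$.

Section 2 proves sufficiency, for scalar and functional responses. Section 3 proves necessity: if (1.1) fails, then every estimator fails to be $\sqrt n$-consistent at some fixed Gaussian model of rank two. Section 4 treats infinite rank.

We draw on two existing ideas. Recovering a factor structure from uncontaminated blocks goes back to Anderson and Rubin [2], and aligning factors on overlapping blocks is used by Bishop and Yu [3]. We combine these with a test that chooses the blocks from the data.

The second idea concerns polynomials of degree $m$ that are bounded at $L$ equispaced points. These can be as large as $e^{cm^2/L}$ [9], though only near the endpoints [15]. Stable recovery in the uniform norm is therefore limited to degree of order $\sqrt L$ [1, 14], which would lead to the condition $L\gg(\log n)^2$. We show that with integrated loss and bounded pointwise variances the degree can be raised to order $\sqrt{L\log L}$, and that no statistical procedure improves on the resulting condition.

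## 2. Methodology and Theoretical Properties

The nodes $t_1<\dots<t_L$ are arbitrary subject to $t_j\in I_j=[(j-1)/L,j/L]$, and they may change with $n$. Our upper bounds are uniform over such grids, so they also cover random grids independent of the sample.

Write $k_X,k_U,k_W$ for the covariance kernels. Let $\mathscr K_X$ be the covariance operator of $X$, with positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, eigenfunctions $\eta_j$ and Moore–Penrose inverse $\mathscr K_X^-$. We assume the following.

**(A1)** $X,U,\epsilon$ are centred, $X$ is uncorrelated with $U$, and $\epsilon$ is uncorrelated with $W$. Moreover, $\mathbb Ey^2+\sup_t\mathbb E\{W(t)^4+y^2W(t)^2\}<\infty$.

**(A2)** $k_U$ is continuous off the diagonal and vanishes for $|s-t|>\delta$.

**(A3)** $k_X(s,t)=\sum_{j=1}^r\lambda_j\eta_j(s)\eta_j(t)$ with $1\le r<\infty$. The $\eta_j$ are analytic on a neighbourhood of $[0,1]$, and $\beta$ lies in their span.

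Put $c(t)=\operatorname{cov}(y,W(t))$, so that $c=\mathscr K_X\beta$. By (A1), the empirical covariances satisfy
$$\mathbb E|\widehat k_W(t_i,t_j)-k_W(t_i,t_j)|^2+\mathbb E|\widehat c(t_j)-c(t_j)|^2\le C/n. \tag{2.1}$$
Constants $C$ never depend on $n$ or on the grid.

We write $\|\cdot\|$ for the norm of $L^2[0,1]$ and for the operator norm of a matrix, and $\|\cdot\|_\infty$ for the supremum on $[0,1]$. Let $\mu$ put mass $1/L$ at each node. For a kernel $k$, set $\|k\|_D^2=\iint_Dk^2\,d\mu\,d\mu$, and write $\|k\|_\mu$ when $D=[0,1]^2$.

For $\rho>1$, let $E_\rho$ be the open ellipse with foci $0,1$ whose semi-axes sum to $\rho/2$. We use the classical inequalities of Markov, Bernstein and Nikolskii (see [12]). For a polynomial $p$ of degree at most $m$,
$$\|p^{(q)}\|_\infty\le\frac{(2m^2)^q}{q!}\|p\|_\infty,\qquad |p'(t)|\le\frac{m\|p\|_\infty}{\sqrt{t(1-t)}}, \tag{2.2}$$
$$\|p\|_\infty\le(m+1)\|p\|,\qquad \sup_{E_\rho}|p|\le\rho^m\|p\|_\infty. \tag{2.3}$$
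Also, a holomorphic function bounded by one on $E_\rho$ differs on $[0,1]$ by at most $C\rho^{-m}$ from its Chebyshev expansion truncated at degree $m$.

### 2.1 Scalar-on-function model

Let $\phi=(\lambda_j^{1/2}\eta_j)_{j\le r}$, so that $k_X(s,t)=\phi(s)^\top\phi(t)$. Covariances with the left end of the curve reveal $\phi$ on the right half, up to a linear transformation. Covariances with the right end do the same on the left half. When $\delta<1/2$ the two descriptions overlap and can be aligned.

For $0<a\le1/8$, define
$$A=[0,a],\quad B=[1-a,1],\quad V=[\tfrac12-a,\tfrac12+a],\quad D_a=\{(s,t):|s-t|\ge\tfrac12-2a\}.$$
Choose $\tau_n\to0$ with $\sqrt n\,\tau_n\to\infty$. Singular values and singular functions below are taken with respect to $\mu$.

**Step 1 (rank).** Let $\widehat r$ be the number of singular values of $\widehat k_W$ on $[0,1/4]\times[3/4,1]$ that exceed $\tau_n$.

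**Step 2 (completion).** Given $a$ and a symmetric kernel $k$ on the grid, let $u$ and $v$ be the vectors of the first $\widehat r$ orthonormal left and right singular functions of $k$ on $A\times B$. Put
$$f(t)=\int_Au(s)k(s,t)\,d\mu(s),\qquad g(t)=\int_Bv(s)k(s,t)\,d\mu(s),$$
$$T=\Big(\int_Vfg^\top d\mu\Big)\Big(\int_Vgg^\top d\mu\Big)^{-1}.$$
Let $\psi(t)=Tg(t)$ for $t<1/2$ and $\psi(t)=f(t)$ for $t\ge1/2$. Let $S$ be the symmetric part of $\int_A\psi u^\top d\mu$. The step *succeeds* if these quantities exist and $S$ is positive definite. Its output is
$$\mathcal C_ak(s,t)=\psi(s)^\top S^{-1}\psi(t).$$

**Step 3 (bandwidth).** Let $\widehat a$ be the largest $a\in\{2^{-3},2^{-4},\dots\}$ with $a\ge1/L$ for which Step 2 succeeds on $\widehat k_W$ and
$$\|\mathcal C_a\widehat k_W-\widehat k_W\|_{D_a}\le\tau_n.$$
Denote the corresponding $\psi,S$ by $\widehat\psi,\widehat S$. If there is no such $a$, or if $\widehat r=0$, set the estimators below to zero.

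**Step 4 (extension).** Let $m=\lfloor\sqrt{L\log L}/25\rfloor$. For each $t$, choose weights $w_j(t)$ minimising $\Lambda(t)=\sum_j|w_j(t)|$ subject to
$$\sum_jw_j(t)p(t_j)=p(t)\quad\text{for all polynomials $p$ of degree at most $m$}.$$
Break ties by least Euclidean norm, and write $Rh=\sum_jh(t_j)w_j$. Let $\widehat{\mathscr K}_X$ have kernel $(R\widehat\psi)(s)^\top\widehat S^{-1}(R\widehat\psi)(t)$, and set
$$\widehat\beta=\widehat{\mathscr K}_X^-R\widehat c.$$

Steps 1–3 use only linear algebra. The weights in Step 4 solve linear programs that depend on the grid alone. We have not optimised the constant $25$.

**Theorem 1.** *Suppose that (A1)–(A3) hold, $\delta<1/2$ and $L\to\infty$. Choose $\rho>1$ such that the $\eta_j$ are holomorphic and bounded on $E_\rho$, and put $\varepsilon_n=n^{-1/2}+\rho^{-m}$. Then:*

*(a) $\mathbb P(\widehat r=r)\to1$.*

*(b) $\|\widehat{\mathscr K}_X-\mathscr K_X\|_{HS}$ and $\|\widehat{\mathscr K}_X^--\mathscr K_X^-\|_{HS}$ are $O_P(\varepsilon_n)$.*

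*(c) $\|\widehat\beta-\beta\|=O_P(\varepsilon_n)$.*

*In particular, under (1.1) all three errors are $O_P(n^{-1/2})$.*

**Remark 1.** The procedure uses no knowledge of $r$, $\delta$ or $\rho$, and eigenvalues may be repeated. The estimator in [6] is constant on each $I_j$. For a nonconstant analytic slope its error is therefore at least of order $1/L$, so it cannot attain the rate $n^{-1/2}$ when $L=o(\sqrt n)$.

**Remark 2.** The theorem in [6] is stated with moments of $L^2$ norms, but its proof uses $\sup_{s,t}\operatorname{var}\{W(s)W(t)\}<\infty$ and a central limit theorem for $yW$. Assumption (A1) is the pointwise form of these requirements. Continuity of $k_U$, also assumed in the discrete theory of [11], is needed only for Step 3. If $\delta<1/4$ is known, we can take $\widehat a=1/8$ and drop it.

The proof rests on two lemmas. We first record an interpolation bound. Cut an interval $J$ of length $\ell$ into $2q$ equal pieces, and take $s_i$ in piece number $2i-1$. For real $F\in C^q(J)$,
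$$\sup_J|F|\le(4e)^q\max_{i\le q}|F(s_i)|+\frac{\ell^q}{q!}\sup_J|F^{(q)}|. \tag{2.4}$$
Indeed, $|s_i-s_l|\ge|i-l|\ell/(2q)$. The absolute values of the Lagrange basis polynomials thus sum to at most
$$\sum_{i=1}^q\frac{(2q)^{q-1}}{(i-1)!(q-i)!}=\frac{(4q)^{q-1}}{(q-1)!}\le(4e)^q,$$
and the last term of (2.4) bounds the interpolation remainder.

**Lemma 1.** *Uniformly over the grids, $\|\Lambda\|\to1$ as $L\to\infty$.*

*Proof.* By linear programming duality, $\Lambda(t)$ is the maximum of $|p(t)|$ over polynomials of degree at most $m$ with $\max_j|p(t_j)|\le1$. Fix such a $p$, and let
$$q=\lceil60m^2/L\rceil\le1+0.096\log L.$$
For large $L$, every point of $[0,1]$ lies in a union of $2q$ consecutive cells. Apply (2.4) to this union. By (2.2) and $q!\ge(q/e)^q$, the remainder is at most
$$\Big(\frac{2q}L\Big)^q\frac{(2m^2)^q}{(q!)^2}\|p\|_\infty\le\Big(\frac{4e^2m^2}{qL}\Big)^q\|p\|_\infty\le\frac12\|p\|_\infty.$$
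Hence $\|p\|_\infty\le2(4e)^q\le CL^{1/4}$. Integrating the second inequality of (2.2) from $t_j$ to $t\in I_j$ gives
$$0\le\Lambda(t)-1\le\frac{CmL^{1/4}}{\sqrt{L\min(j,L+1-j)}}.$$
Thus $\|\Lambda-1\|^2\le Cm^2L^{-3/2}\log L\to0$. ∎

Lemma 1 has two consequences. First, if $\max_j\mathbb Ez_j^2\le C/n$, then Minkowski's inequality at each $t$ gives
$$\mathbb E\Big\|\sum_j|z_j|\,|w_j|\Big\|^2\le C\|\Lambda\|^2/n=O(n^{-1}), \tag{2.5}$$
whatever the dependence among the $z_j$. Second, since $R$ reproduces polynomials of degree $m$, every bounded holomorphic $h$ on $E_\rho$ satisfies
$$\|Rh-h\|\le(1+\|\Lambda\|)C\rho^{-m}=O(\rho^{-m}). \tag{2.6}$$

Next, put $G_J=\int_J\phi\phi^\top d\mu$. By analyticity, the components of $\phi$ are linearly independent on every interval $J$ of positive length. For fixed $J$, convergence of Riemann sums shows that $G_J$ and $G_J^{-1}$ are bounded for large $L$. In particular, on any fixed product of intervals, $k_X$ has rank $r$ and its $r$th singular value is bounded away from zero.

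**Lemma 2.** *Fix $a\le1/8$. For a symmetric kernel $k$ on the grid, put*
$$\zeta=\|k-k_X\|_{D_a},\qquad \zeta_j^2=\int_{\{s:(s,t_j)\in D_a\}}(k-k_X)^2(s,t_j)\,d\mu(s).$$
*There are $\zeta_*>0$, $L_0$ and $C$, depending only on $\phi$ and $a$, such that the following holds when $\zeta\le\zeta_*$ and $L\ge L_0$. Step 2 with $\widehat r=r$ succeeds, and there is a matrix $P$ with*
$$\|P\|+\|P^{-1}\|\le C,\qquad |\psi(t_j)-P\phi(t_j)|\le C(\zeta+\zeta_j),\qquad \|S-PP^\top\|\le C\zeta. \tag{2.7}$$
*Moreover, $\|\mathcal C_ak-k_X\|_\mu\le C\zeta$. If $k$ is also positive semidefinite of rank at most $r$, then $\mathcal C_ak=k$.*

*Proof.* Define the bounded matrices $P=\int_Au\phi^\top d\mu$ and $Q=\int_Bv\phi^\top d\mu$. The matrix
$$\Omega=\iint_{A\times B}u(s)k(s,t)v(t)^\top d\mu(s)\,d\mu(t)$$
is diagonal and contains the first $r$ singular values of $k$ on $A\times B$. By Weyl's inequality, these are bounded away from zero for small $\zeta$. Since $\|\Omega-PQ^\top\|\le\zeta$, both $P^{-1}$ and $Q^{-1}$ exist and are bounded.

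Bessel's inequality gives
$$|f(t_j)-P\phi(t_j)|\le\zeta_j\quad(t_j\ge\tfrac12-a),\qquad |g(t_j)-Q\phi(t_j)|\le\zeta_j\quad(t_j\le\tfrac12+a).$$
Both bounds hold on $V$, and $L^{-1}\sum_j\zeta_j^2=\zeta^2$. Therefore
$$\int_Vfg^\top d\mu=PG_VQ^\top+O(\zeta),\qquad \int_Vgg^\top d\mu=QG_VQ^\top+O(\zeta).$$
So $T=PQ^{-1}+O(\zeta)$, which proves the bound on $\psi$. The bound on $S$ follows from $\int_AP\phi u^\top d\mu=PP^\top$, and it makes $S$ positive definite. The bound on $\mathcal C_ak$ follows from
$$k_X(s,t)=(P\phi(s))^\top(PP^\top)^{-1}P\phi(t). \tag{2.8}$$

Finally, suppose that $k(s,t)=\chi(s)^\top\chi(t)$ with $\chi(t)\in\mathbb R^r$. Define $P_1,Q_1$ as above with $\chi$ in place of $\phi$. They are invertible because $P_1Q_1^\top=\Omega$. Now $f=P_1\chi$ and $g=Q_1\chi$ exactly. Hence $T=P_1Q_1^{-1}$, $\psi=P_1\chi$ and $S=P_1P_1^\top$, which gives $\mathcal C_ak=k$. ∎

*Proof of Theorem 1.* (a) On $[0,1/4]\times[3/4,1]$ we have $k_W=k_X$. By (2.1) and Weyl's inequality, the empirical singular values differ from the true ones by $O_P(n^{-1/2})=o_P(\tau_n)$. The first $r$ true values are bounded away from zero and the others vanish. This proves (a), and we work from now on under $\widehat r=r$.

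(b) Let $a_0$ be the largest element of $\{2^{-3},2^{-4},\dots\}$ such that $k_U=0$ on $D_{a_0}$. It exists because $\delta<1/2$. We first show that $\mathbb P(\widehat a=a_0)\to1$.

For $k=\widehat k_W$ and $a=a_0$, (2.1) gives $\mathbb E\zeta^2\le C/n$ and $\max_j\mathbb E\zeta_j^2\le C/n$. By Lemma 2, $a_0$ passes the test in Step 3 with probability tending to one.

Now take one of the finitely many trial values $a>a_0$. Continuity of $k_U$ on $D_a$ implies that $\|k_U\|_{D_a}$ has a positive limit. If $a$ passes the test, then $k^\circ=\mathcal C_a\widehat k_W$ is positive semidefinite of rank at most $r$. Since $D_{a_0}\subset D_a$, it satisfies $\|k^\circ-k_X\|_{D_{a_0}}\le\tau_n+\zeta$. Lemma 2, applied to $k^\circ$ and $a_0$, gives $\|k^\circ-k_X\|_\mu\le C(\tau_n+\zeta)$ whenever $\tau_n+\zeta\le\zeta_*$. In that case
$$\|k_U\|_{D_a}\le\|k_W-\widehat k_W\|_\mu+\tau_n+C(\tau_n+\zeta).$$
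The right side is $o_P(1)$, so $a$ is rejected with probability tending to one.

We may therefore apply (2.7) to $\widehat\psi$ and $\widehat S$. By (2.5) and (2.6),
$$\|R\widehat\psi-P\phi\|\le C\Big\|\sum_j(\zeta+\zeta_j)|w_j|\Big\|+C\|R\phi-\phi\|=O_P(\varepsilon_n).$$
With (2.7) and (2.8), this shows that $\mathscr D=\widehat{\mathscr K}_X-\mathscr K_X$ satisfies $\|\mathscr D\|_{HS}=O_P(\varepsilon_n)$.

The rank of $\widehat{\mathscr K}_X$ is at most $r$, and its $r$th eigenvalue tends to $\lambda_r$ in probability. Thus $\widehat{\mathscr K}_X^-$ is bounded in probability. Let $\Pi$ and $\widehat\Pi$ project onto the ranges of $\mathscr K_X$ and $\widehat{\mathscr K}_X$. Wedin's identity [17], which can be checked by expanding, reads
$$\widehat{\mathscr K}_X^--\mathscr K_X^-=-\widehat{\mathscr K}_X^-\mathscr D\mathscr K_X^-+(\widehat{\mathscr K}_X^-)^2\mathscr D(I-\Pi)+(I-\widehat\Pi)\mathscr D(\mathscr K_X^-)^2.$$
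This completes (b).

(c) The function $c$ lies in the span of the $\eta_j$. Hence (2.1), (2.5) and (2.6) give $\|R\widehat c-c\|=O_P(\varepsilon_n)$. Since $\beta=\mathscr K_X^-c$, the claim follows from (b).

Finally, (1.1) implies $m/\log n\to\infty$, so that $\rho^{-m}=o(n^{-1/2})$ for every $\rho>1$. ∎

### 2.2 Function-on-function model

Let $y=\alpha+\mathscr BX+\epsilon$ take values in a separable Hilbert space, where $\mathscr B$ is bounded and vanishes on $\ker\mathscr K_X$. Now $c(t)=\mathbb E\{W(t)y\}$ is Hilbert-valued. Define
$$\widehat{\mathscr C}h=\int_0^1(R\widehat c)(t)h(t)\,dt,\qquad \widehat{\mathscr B}=\widehat{\mathscr C}\widehat{\mathscr K}_X^-.$$

**Corollary 1.** *Under the assumptions of Theorem 1, with $\|y\|^2$ replacing $y^2$, we have $\|\widehat{\mathscr B}-\mathscr B\|_{HS}=O_P(\varepsilon_n)$.*

*Proof.* The operator with kernel $c$ is $\mathscr B\mathscr K_X$. Its Hilbert–Schmidt distance from $\widehat{\mathscr C}$ is the $L^2$ distance between $c$ and $R\widehat c$. Since $c(t)=\sum_{j\le r}\lambda_j\eta_j(t)\mathscr B\eta_j$, the proof of part (c) applies unchanged. ∎

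## 3. Necessity of the conditions on the bandwidth and the grid

Theorem 1 concerns each fixed model. Its converse must therefore exhibit a fixed model at which a given estimator fails, which is more than a minimax bound provides.

**Theorem 2.** *Fix $\delta\in(0,1)$ and a sequence of grids for which (1.1) fails. For every sequence of estimators $\widetilde\beta_n$, there is a Gaussian model satisfying (A1)–(A3) under which $\sqrt n\|\widetilde\beta_n-\beta\|$ is not bounded in probability. The model does not depend on $n$, has $r=2$, and has continuous $k_U$. The same statement holds for estimation of $\mathscr K_X$ in Hilbert–Schmidt norm.*

**Remark 3.** The boundary cases $\delta=1/2$ and $L\asymp(\log n)^2/\log\log n$ are included. For $1/2\le\delta<1$ the continuum model is still identifiable by [11], but no grid is fine enough to give the parametric rate.

*Proof of Theorem 2.* We construct a family of models, reduce the problem to a two-point comparison by Baire's theorem, and then treat the two ways in which (1.1) can fail.

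*The family.* Let $H^1$ be the Sobolev space on $[0,1]$, and let $\|\cdot\|_*$ be the norm of the Hilbert tensor product $H^1\otimes H^1$. For a Brownian motion $Z$, the process $Z(t+\delta)-Z(t)$ has covariance $k_0(s,t)=(\delta-|s-t|)_+$.

Given $f\in H^1$, define $b=f(0)/\delta$ on $[0,\delta)$ and $b(t+\delta)=b(t)+f'(t)$ for $t\in[0,1]$. Then
$$f(t)=\int_t^{t+\delta}b=\operatorname{cov}\Big(Z(t+\delta)-Z(t),\int b\,dZ\Big),\qquad \int b^2\le C_0\|f\|_{H^1}^2,$$
where $C_0$ depends only on $\delta$. On any finite set of distinct points, let $K_0$ be the matrix of $k_0$ and $\mathbf f$ the vector of values of $f$. By Cauchy–Schwarz, $(x^\top\mathbf f)^2\le C_0\|f\|_{H^1}^2x^\top K_0x$ for all $x$. Thus $K_0$ is invertible, and $f\mapsto K_0^{-1/2}\mathbf f$ has norm at most $\sqrt{C_0}$. Taking tensor products, every kernel $\Delta$ with matrix $\boldsymbol\Delta$ satisfies
$$\|K_0^{-1/2}\boldsymbol\Delta K_0^{-1/2}\|_F\le C_0\|\Delta\|_*. \tag{3.1}$$

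Let $\mathcal G$ be the closed subspace of symmetric kernels in $H^1\otimes H^1$ that vanish for $|s-t|>\delta$. Let $\mathcal A_\rho$ be the real Banach space of bounded holomorphic functions on $E_\rho$ that are real on $[0,1]$. In each case below we specify a closed subspace $\mathcal F\subset\mathcal A_\rho$ containing $t^2(1-t)^2$. Define the nonempty open set
$$\Theta=\Big\{(f,\Gamma)\in\mathcal F\times\mathcal G:\ f\text{ nonconstant},\ \langle f,1\rangle\ne0,\ \|\Gamma\|_*<\frac1{2C_0}\Big\}.$$
For $\theta=(f,\Gamma)$, take
$$X=\xi_1+\xi_2f,\qquad y=\xi_1+\epsilon,\qquad k_U=k_0+\Gamma.$$
Here $\xi_1,\xi_2,\epsilon$ are standard normal, $U$ is centred Gaussian, and all four are independent. By (3.1), $k_U\succeq k_0/2$, so $k_U$ is a covariance.

Let $\Pi_f$ project onto the span of $f$, and put $z_f=1-\Pi_f1$. Assumptions (A1)–(A3) hold with $\beta_\theta=z_f/\|z_f\|^2$.

Compare $\theta$ with $\theta_1=(f+h,\Gamma+\Gamma_1)\in\Theta$, and write $h^\perp=h-\Pi_fh$. Then
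$$\|\beta_{\theta_1}-\beta_\theta\|=\frac{\|z_{f+h}-z_f\|}{\|z_{f+h}\|\|z_f\|}\ge\|\Pi_{f+h}1-\Pi_f1\|\ge\frac{|\langle f+h,1\rangle|}{\|f+h\|^2}\|h^\perp\|. \tag{3.2}$$
Applying $I-\Pi_f$ likewise shows that the two covariance operators of $X$ are at Hilbert–Schmidt distance at least $\|f+h\|\|h^\perp\|$.

The covariance matrices of one observation dominate $\operatorname{diag}(1,K_0/2)$. They differ only in the $W$ block, by the matrix of
$$h\otimes f+f\otimes h+h\otimes h+\Gamma_1. \tag{3.3}$$
For $n$ centred Gaussian observations, the Kullback–Leibler divergence is $\frac n2\sum_i\{x_i-\log(1+x_i)\}$, where the $x_i$ are the eigenvalues of the standardised covariance difference. It is at most $\frac n2\sum_ix_i^2$ when all $|x_i|\le1/2$. Pinsker's inequality and (3.1) therefore give
$$d_{TV}(\mathbb P_\theta^n,\mathbb P_{\theta_1}^n)\le C\sqrt n\,\|\Delta\|_* \tag{3.4}$$
for any $\Delta$ that agrees with (3.3) on the grid. The bound is trivial if some $|x_i|>1/2$.

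*The reduction.* We shall show that, for every $\theta\in\Theta$, there are $\theta_n=(f+h_n,\Gamma+\Gamma_n)$ such that, along a subsequence,
$$\theta_n\to\theta,\qquad d_{TV}(\mathbb P_\theta^n,\mathbb P_{\theta_n}^n)\to0,\qquad \sqrt n\,\|h_n^\perp\|\to\infty. \tag{3.5}$$

Granting this, suppose that $\widetilde\beta_n$ is $\sqrt n$-consistent at every $\theta$. Then the sets
$$\Theta_M=\big\{\theta:\ \mathbb P_\theta^n(\sqrt n\|\widetilde\beta_n-\beta_\theta\|>M)\le1/4\ \text{ for all }n\ge M\big\},\qquad M\in\mathbb N,$$
cover $\Theta$. The slope is continuous in $\theta$, and so is $\mathbb P_\theta^n$ in total variation, by (3.4). Fatou's lemma then shows that each $\Theta_M$ is closed in $\Theta$.

By Baire's theorem, some $\Theta_M$ has an interior point $\theta$. For large $n$ in the subsequence, $\theta_n\in\Theta_M$ as well. By (3.2), the balls of radius $M/\sqrt n$ about $\beta_\theta$ and $\beta_{\theta_n}$ are eventually disjoint. Each contains $\widetilde\beta_n$ with probability at least $3/4$ under its own model. The total variation distance is then at least $1/2$, contradicting (3.5). The same argument applies to $\mathscr K_X$.

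*Case 1: $\delta\ge1/2$.* Let $\mathcal F$ consist of the functions in $\mathcal A_2$ that vanish, with their first derivatives, at $0$ and $1$. For small $u>0$, let $g$ be the triangular function on $[1/2-u,1/2+u]$ with $\|g\|=1$. Then $\|g\|_{H^1}\le C/u$ and $|\langle g,f\rangle|\le C\sqrt u$.

Let $\chi$ vanish outside $[u,1-u]$, equal one on $[2u,1-2u]$, and be linear in between. The double zeros of $f$ give $\|(1-\chi)f\|_{H^1}\le Cu^{3/2}$. The kernel
$$G=g\otimes\chi f+\chi f\otimes g$$
is supported in $|s-t|\le1/2$, so $G\in\mathcal G$.

Since $g/\{t^2(1-t)^2\}\in H^1$, there is a polynomial $p\in\mathcal F$ with $\|p-g\|_{H^1}\le\sqrt u$. For small $u$ it satisfies
$$\|p^\perp\|\ge\tfrac12,\qquad \|p\otimes f+f\otimes p-G\|_*\le C\sqrt u.$$
Put $h_n=u^{-1/4}n^{-1/2}p$ and $\Gamma_n=-u^{-1/4}n^{-1/2}G$. For fixed $u$, both tend to zero. Also $\sqrt n\|h_n^\perp\|\ge u^{-1/4}/2$, and the right side of (3.4) is at most $Cu^{1/4}+o(1)$. Letting $u=u_n\to0$ sufficiently slowly proves (3.5).

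*Case 2: $L\log L=O((\log n)^2)$ along a subsequence.* We may assume $L\to\infty$. Otherwise, add nodes to obtain an admissible grid of size $L\lceil(\log n)/L\rceil$. This preserves the bound on $L\log L$ and cannot decrease total variation distances.

As in [1, 9], we use a polynomial with zeros at the first few nodes. Put $q=\lceil5\log L\rceil$ and $\nu=\lceil\sqrt{140L/q}\rceil$. Since $t_q\ge q/(2L)$, we have $\nu^2t_q\ge70$. The formula
$$\Phi(\sin^2x)=\Big(\frac{\sin\nu x}{\nu\sin x}\Big)^2$$
defines a polynomial of degree $\nu-1$. It satisfies $0\le\Phi(t)\le(\nu^2t)^{-1}$ on $(0,1]$ and $\Phi\ge4/\pi^2$ on $[0,\nu^{-2}]$. Define
$$p_0(t)=\Phi(t)^{2q}\prod_{j=1}^q(t-t_j).$$

A monic polynomial of degree $q$ has modulus at least $(\ell/4)^q$ somewhere on any interval of length $\ell$. Applying this on $[0,\nu^{-2}]$ gives $\|p_0\|_\infty\ge(25\nu^2)^{-q}$. For $t\ge t_q$, on the other hand,
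$$|p_0(t)|\le(\nu^2t)^{-2q}t^q\le(70\nu^2)^{-q}.$$
Thus $p=p_0/\|p_0\|_\infty$ satisfies $|p|\le e^{-q}\le L^{-5}$ on $[t_q,1]$. Its degree is
$$d\le2q\nu=O(\sqrt{L\log L})=O(\log n).$$

For large $L$, (2.3) gives $\|p\|\ge1/L$. Since $|\langle p,f\rangle|\le C(\sqrt{t_q}\|p\|+L^{-5})=o(\|p\|)$, we get $\|p^\perp\|\ge1/(2L)$. The continuous function $\bar p=p\mathbf 1_{[t_q,1]}$ agrees with $p$ at every node. Markov's inequality on $[t_q,1]$ gives $\|\bar p\|_{H^1}\le Cd^2L^{-5}\le CL^{-3}$.

Choose $\rho>1$, depending only on the sequence of grids, so that $\rho^d\le n^{1/4}$ along the subsequence. Let $\mathcal F=\mathcal A_\rho$, $h_n=n^{-1/2}L^2p$ and $\Gamma_n=0$. Then
$$\|h_n\|_{\mathcal F}\le n^{-1/4}L^2\to0,\qquad \sqrt n\|h_n^\perp\|\ge L/2.$$
In (3.4) we may replace $p$ by $\bar p$, which bounds the total variation distance by $C/L$. This proves (3.5). ∎

## 4. Case when $r=\infty$

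When the rank is infinite, $\mathscr K_X$ has no bounded inverse on its range. We then regularise the inverse and replace completion by analytic continuation.

Fix known constants $\delta<1$, $\rho>1$ and $M$. Let $\mathcal P$ consist of the models in which:

- (A1) holds, with its moment expression bounded by $M$;
- $k_U$ vanishes for $|s-t|>\delta$;
- $k_X$ extends holomorphically to $E_\rho^2$ and is bounded there by $M$;
- $\beta=\sum_j\beta_j\eta_j$ and $\|\beta\|\le M$.

In this section $A=[0,a]$ and $B=[1-a,1]$ with $a=(1-\delta)/3$, so that $k_W=k_X$ on $A\times B$. Let $\check k$ minimise $\|k-\widehat k_W\|_{A\times B}$ over covariance kernels that are holomorphic and bounded by $M$ on $E_\rho^2$. Let $\check c$ minimise $\|h-\widehat c\|_{L^2(\mu)}$ over the ball of radius $M^2$ in $\mathcal A_\rho$, which contains $c$. Both sets are compact under locally uniform convergence, so measurable minimisers exist.

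Let $\check{\mathscr K}_X$ have kernel $\check k$. For $n\ge3$, define
$$\check\beta=(\check{\mathscr K}_X+\gamma I)^{-1}\check c,\qquad \gamma=e^{-\kappa N},\qquad N=\min(L,\log n).$$

**Theorem 3.** *There is $\kappa=\kappa(\rho,\delta)>0$ for which the following hold.*

*(a) Uniformly over $\mathcal P$, we have $\mathbb E\|\check{\mathscr K}_X-\mathscr K_X\|_{HS}^2\le C\gamma^4$ and*
$$\mathbb E\|\check\beta-\beta\|^2\le C\gamma^2+2\sum_j\frac{\gamma^2\beta_j^2}{(\lambda_j+\gamma)^2}.$$
*In particular, $\check\beta$ is consistent at every model in $\mathcal P$ whenever $L\to\infty$.*

*(b) Fix $b,\nu>0$. Uniformly over the models in $\mathcal P$ with $\lambda_j\ge e^{-bj}$ for all $j$ and $\sum_jj^{2\nu}\beta_j^2\le1$, we have $\mathbb E\|\check\beta-\beta\|^2\le CN^{-2\nu}$.*

*(c) Fix any centred Gaussian $X$ of infinite rank whose kernel is holomorphic and bounded on $E_\rho^2$. Let $U=0$, and let $\epsilon$ be independent standard normal. Every estimator has maximum mean squared error at least $C^{-1}N^{-2\nu}$ over $\sum_jj^{2\nu}\beta_j^2\le1$.*

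**Remark 4.** If $b>2\log\rho$ and $M$ is large enough, the class in (b) contains a family as in (c): take Legendre eigenfunctions and $\lambda_j=e^{-bj}$. The minimax risk is then of order $\min(L,\log n)^{-2\nu}$, with or without measurement error. The logarithmic rate for fully observed, uncontaminated curves is known [4]. If $\beta$ lies in the range of $\mathscr K_X$ and $L\ge\log n$, part (a) gives the polynomial rate $n^{-2\kappa}$. We do not claim that this last exponent is optimal.

We need a discrete form of the Hölder stability of analytic continuation; see [10] for related bounds on equispaced grids.

**Lemma 3.** *For each interval $J\subset[0,1]$ of positive length there are $C$ and $\vartheta\in(0,1)$ such that every $F$ in the unit ball of $\mathcal A_\rho$ satisfies*
$$\|F\|_\infty\le C\big(\|F\|_{L^2(J,\mu)}+e^{-L}\big)^\vartheta.$$

*Proof.* Shrink $J$ until its length $\ell$ is at most half the distance from $[0,1]$ to $\partial E_\rho$. Put $x=\|F\|_{L^2(J,\mu)}+e^{-L}$, which we may assume is small. Let
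$$q=\lfloor(\ell/8)\log(1/x)\rfloor,$$
so that $1\le q\le\ell L/8$. Each of the $2q$ equal pieces of $J$ has length at least $4/L$, and hence $\mu$-mass at least $\ell/(4q)$. It therefore contains a node at which $|F|\le x\sqrt{4q/\ell}$. By (2.4) and Cauchy's estimate,
$$\sup_J|F|\le(4e)^qx\sqrt{4q/\ell}+2^{-q}\le Cx^{\ell/12}.$$
The two-constants theorem [16] gives $|F(t)|\le(\sup_J|F|)^{\omega(t)}$, where $\omega$ is the harmonic measure of $J$ in $E_\rho\setminus J$, extended by one on $J$. This function is continuous and positive on $[0,1]$, which proves the lemma. ∎

*Proof of Theorem 3.* (a) Take an exponent $\vartheta$ that is valid for both $A$ and $B$, and put $F=(\check k-k_X)/(2M)$. By the minimising property of $\check k$ and (2.1), $\mathbb E\|F\|_{A\times B}^2\le C/n$.

Apply Lemma 3 to $F(\cdot,t_j)$ for each $t_j\in B$, square, and average. Jensen's inequality gives
$$\sup_s\|F(s,\cdot)\|_{L^2(B,\mu)}\le C(\|F\|_{A\times B}+e^{-L})^\vartheta.$$
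A second application, now to $F(s,\cdot)$, gives
$$\sup_{[0,1]^2}|F|\le C(\|F\|_{A\times B}+e^{-L})^{\vartheta^2}.$$
Hence $\mathbb E\sup|F|^2\le Ce^{-\vartheta^2N}$. With $\kappa=\vartheta^2/4$, this is the covariance bound. A single application of the lemma similarly gives $\mathbb E\|\check c-c\|^2\le C\gamma^4$.

Let $\beta_\gamma=(\mathscr K_X+\gamma I)^{-1}c$. Then $\|\beta_\gamma\|\le M$, and
$$\check\beta-\beta_\gamma=(\check{\mathscr K}_X+\gamma I)^{-1}\{\check c-c-(\check{\mathscr K}_X-\mathscr K_X)\beta_\gamma\}.$$
Since $\check{\mathscr K}_X$ is positive semidefinite, $\mathbb E\|\check\beta-\beta_\gamma\|^2\le C\gamma^2$. The series in (a) equals $\|\beta_\gamma-\beta\|^2$, and it tends to zero by dominated convergence.

(b) For $j\le\kappa N/(2b)$ we have $\lambda_j\ge\sqrt\gamma$, so these terms of the series contribute at most $\gamma$. The remaining terms contribute at most $\{\kappa N/(2b)\}^{-2\nu}$.

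(c) Choose $h\in\operatorname{span}(\eta_1,\dots,\eta_{L+1})$ with $\|h\|=(L+1)^{-\nu}$ and $(\mathscr K_Xh)(t_j)=0$ for every $j$. The slopes $\pm h$ lie in the ellipsoid and give the same Gaussian law for the data. The maximum risk is therefore at least $(L+1)^{-2\nu}$.

Next, truncating the Chebyshev expansion of $k_X$ in one variable shows that $\lambda_j\le C\rho^{-j}$. The Kullback–Leibler divergence between the samples with slopes $\pm j^{-\nu}\eta_j$ is at most $2n\lambda_j$, even if the curves are fully observed. This is at most $1/2$ for $j=\lceil C'\log n\rceil$ with $C'$ large. Le Cam's two-point bound gives a maximum risk of at least $C^{-1}(\log n)^{-2\nu}$. The two lower bounds together prove (c). ∎
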